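# A SHORT CONVERGENCE PROOF FOR THE TAJI–FUKUSHIMA METHODS FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Taji and Fukushima (1994) proved three convergence theorems for a descent method and a damped Newton method for strongly monotone complementarity problems. We give a short, self-contained proof of all three, with the original parameter ranges, after a necessary correction of one index in the feasibility test of the descent method. The main tool is an identity for the derivative of the merit function along the Newton direction. Estimated from above, it gives descent. Estimated from below, it shows that the Armijo rule eventually accepts the unit step. The mapping need only be strongly monotone and continuously differentiable, with a locally Lipschitz Jacobian for the quadratic rate. Strict complementarity and second derivatives are not used.

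## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $J(x)$. The nonlinear complementarity problem asks for a point $x$ satisfying

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

We call $F$ strongly monotone with modulus $\mu>0$ if, for all $x,z\ge0$,

$$(x-z)^T(F(x)-F(z))\ge\mu\|x-z\|^2. \tag{2}$$

Taji and Fukushima [10] solve (1) by minimizing the regularized gap function of Fukushima [4]. Under (2), their Theorems 1 and 2 give global convergence of a descent method and of a Newton method. For the decisive step, that accumulation points are solutions, both proofs refer to arguments in [4] and [11]. Their Theorem 3 gives the quadratic rate and has the longest proof. It assumes strict complementarity and Lipschitz second derivatives, identifies the active set, expands the merit function to second order, and factors a block matrix.

Error bounds offer a shorter route to global convergence of descent methods [3, 6]. A concise recent example is Alshahrani [1, Section 5], which assumes a Lipschitz Jacobian and quotes the error bound, the descent inequality and the existence of a solution. For Newton methods, Taji, Fukushima and Ibaraki [11] secure the unit step by adding a separate acceptance test, and Peng and Fukushima [8] use a hybrid method with another merit function. Taji [9] removed strict complementarity from the result of [11], with a modified line search. That note is cited from memory, and we claim no priority for dropping this assumption.

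In this paper we prove the three theorems of [10] using only elementary calculus, and we keep the plain Armijo rule of its Newton method. The main simplification is identity (12), which supplies both the global and the local analysis of that method. The other ingredients are known in substance and are proved here in full. Proposition 1 and the descent inequality in Theorem 1 come from [4]. Proposition 2 is a form of the usual error bound [3, 11], Lemma 1 is the standard Armijo argument, and (15) is the classical local Newton estimate [5, 7].

## 2. Equivalent optimization problem

Fix $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ with all $\delta_i>0$. Norms are Euclidean, so $\|D\|=\max_i\delta_i$ and $\|Dv\|^2\le\|D\|\,v^TDv$. The function minimized over $x\ge0$ in [10] is

$$f(x)=\sum_{i=1}^n\frac1{2\delta_i}\left\{F_i(x)^2-\big(\max(0,F_i(x)-\delta_ix_i)\big)^2\right\}. \tag{3}$$

Define, componentwise,

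$$r(x)=\min(x,D^{-1}F(x)),\qquad s(x)=\max(0,F(x)-Dx).$$

We write $r$, $s$ and $J$ when the argument is $x$. If $s_i>0$ then $r_i=x_i$, and otherwise $r_i=F_i(x)/\delta_i$. Hence

$$F(x)=s+Dr,\qquad s\ge0,\qquad r\le x,\qquad s^Tr=s^Tx. \tag{4}$$

**Proposition 1** *The function $f$ is continuously differentiable, and*

$$f(x)=s^Tx+\tfrac12r^TDr,\qquad \nabla f(x)=s+J^Tr. \tag{5}$$

*In particular, $f(x)\ge0$ for $x\ge0$. A point $x$ solves* (1) *if and only if $r=0$, and then $f(x)=0$.*

**Proof.** By (4), the $i$-th term of (3) is $(F_i^2-s_i^2)/(2\delta_i)=s_ir_i+\delta_ir_i^2/2$. The function $(\max(0,t))^2$ has the continuous derivative $2\max(0,t)$. So this term has gradient

$$\delta_i^{-1}\{F_i\nabla F_i-s_i(\nabla F_i-\delta_ie_i)\}=r_i\nabla F_i+s_ie_i,$$

where $e_i$ is the $i$-th unit vector. Summing gives (5). The last assertion holds because $\min(a,b)=0$ means $a\ge0$, $b\ge0$ and $ab=0$. □

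**Proposition 2** *If two points $x,z\ge0$ satisfy* (2), *then, with $C=\max(1,\|D\|/\mu)$,*

$$\tfrac\mu2\|x-z\|^2+F(z)^T(x-z)\le Cf(x). \tag{6}$$

*If moreover $z$ solves* (1), *then*

$$\tfrac\mu2\|x-z\|^2\le Cf(x). \tag{7}$$

**Proof.** By (2), (4) and $s^Tz\ge0$,

$$\begin{aligned}
\mu\|x-z\|^2+F(z)^T(x-z)&\le F(x)^T(x-z)\le s^Tx+(Dr)^T(x-z)\\
&\le s^Tx+\tfrac{\|D\|}{2\mu}\,r^TDr+\tfrac\mu2\|x-z\|^2.
\end{aligned}$$

With (5), this gives (6). If $z$ is a solution, then $F(z)^T(x-z)=F(z)^Tx\ge0$. □

For strongly monotone $F$, taking $z=0$ in (6) shows that the level sets of $f$ in $R^n_+$ are bounded. Also, (7) shows that (1) has at most one solution.

## 3. Algorithms

Strong monotonicity implies

$$v^TJ(x)v\ge\mu\|v\|^2\qquad\text{for all }x\ge0,\ v\in R^n. \tag{8}$$

This follows from (2) by differentiation when $x>0$, and then by continuity when $x\ge0$.

Fix $\beta\in(0,1)$. At the current point $x$, each method chooses a direction $d$ and a number $q$. The *Armijo step* is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

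$$f(x+td)\le f(x)-tq. \tag{9}$$

The methods stop only at an exact solution, and a sequence that stops is regarded as converging to its last point.

**Lemma 1** *Let $F$ be strongly monotone. Suppose that $d$ and $q$ are assigned to each $x\ge0$ so that $x+d\ge0$, $d$ is bounded on bounded sets, and*

$$q\ge c\|r\|^2,\qquad \nabla f(x)^Td+q\le-c\|r\|^2 \tag{10}$$

*for a constant $c>0$. Then the Armijo step exists at every $x\ge0$ with $r\ne0$. If an infinite sequence of such points $x^k$, with directions $d^k$ and Armijo steps $t_k$, satisfies $f(x^{k+1})\le f(x^k+t_kd^k)$, then it converges to a solution of* (1).

**Proof.** Take any $x^0\ge0$. The set $S=\{x\ge0\mid f(x)\le f(x^0)\}$ is compact. The segments $[x,x+d]$ with $x\in S$ therefore lie in one closed ball, on which $\nabla f$ is uniformly continuous. By the mean value theorem and (10),

$$f(x+td)-f(x)+tq\le-ct\|r\|^2+o(t)\qquad(t\downarrow0),$$

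uniformly for $x\in S$. Thus for each $\eta>0$ there is $\tau>0$ such that the Armijo step exists and is at least $\tau$ whenever $x\in S$ and $\|r\|\ge\eta$.

The values $f(x^k)$ decrease, so the sequence stays in $S$. Each iteration with $\|r(x^k)\|\ge\eta$ lowers $f$ by at least $c\tau\eta^2$. Since $f\ge0$ on $S$, there are finitely many such iterations. Hence $r(x^k)\to0$, and every accumulation point solves (1). The sequence is bounded and there is at most one solution, so it converges. □

### 3.1. Descent method

The first method of [10] moves along $\max(0,x-D^{-1}F(x))-x=-r$.

**Algorithm 1:** Choose $x^0\ge0$, $\alpha>1$ and $\sigma>0$. At $x=x^k$:

1. Put $d=-r$ and $q=\sigma\|d\|^2$, and let $t$ be the Armijo step.
2. If this step is $1$, keep replacing $t$ by $\alpha t$ as long as $x+\alpha td\ge0$, (9) holds at $t$, and $f(x+\alpha td)\le f(x+td)$.
3. Set $x^{k+1}=x+td$.

**Theorem 1** *Let $F$ be continuously differentiable and strongly monotone with modulus $\mu$. Then* (1) *has exactly one solution. If $\sigma<\mu$, Algorithm 1 is well defined and converges to it from every $x^0\ge0$.*

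**Proof.** The direction $d=-r$ is continuous in $x$, and $x+d\ge0$ by (4). By (4), (5) and (8),

$$\nabla f(x)^Td=-s^Tx-r^TJr\le-\mu\|r\|^2.$$

So (10) holds with $c=\min(\sigma,\mu-\sigma)$. Step 2 preserves feasibility and does not increase $f$. It terminates because (9) forces $\sigma t\|d\|^2\le f(x)$ when $x+td\ge0$. Lemma 1 now gives convergence to a solution, which therefore exists. Uniqueness follows from (7). □

**Remark 1** The loop printed in [10] tests feasibility of the current step $\alpha^m$, whereas Step 2 tests the next step $\alpha^{m+1}$. The two versions agree until the printed one returns an infeasible point. Thus Theorem 1 covers every run of the printed version that stays in $R^n_+$.

The correction is needed. Take $n=1$, $F(x)=x+2$, $D=1$, $\alpha=2$, $\sigma=1/2$ and $x^0=1$, so that $f(x)=x^2/2+2x$. The printed loop returns $x^1=-1$. There $d=1$ and $f$ increases along $d$, so backtracking never ends.

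### 3.2. Modification of Newton method

The Newton direction at $x\ge0$ is $d=y-x$, where $y$ solves the linearized problem

$$y\ge0,\qquad w:=F(x)+J(x)(y-x)\ge0,\qquad y^Tw=0. \tag{11}$$

For a system of equations with merit function $\frac12\|F\|^2$, the derivative along the Newton direction is minus twice the merit value [2]. The next lemma is the counterpart of this fact for problem (1).

**Lemma 2** *If $x\ge0$ and $y$ solves* (11), *then*

$$\nabla f(x)^Td+2f(x)=s^Ty+r^Tw. \tag{12}$$

*If moreover $F$ is strongly monotone with modulus $\mu$, and $\theta=\|D\|/(4\mu)$, then*

$$\nabla f(x)^Td\le-(1-\theta)\,r^TDr,\qquad \mu\|d\|\le\|F(x)\|. \tag{13}$$

**Proof.** By (5), $\nabla f(x)^Td=s^T(y-x)+r^T(w-F(x))$. By (4) and (5), $s^Tx+r^TF(x)=2f(x)$. Adding gives (12).

Next, $r^Tw\le x^Tw=-d^Tw$ and $w=s+Dr+Jd$. Hence, by (8),

$$s^Ty+r^Tw\le s^Tx-d^TDr-\mu\|d\|^2\le s^Tx+\frac{\|Dr\|^2}{4\mu}\le s^Tx+\theta\,r^TDr.$$

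Subtracting $2f(x)=2s^Tx+r^TDr$ and using $s^Tx\ge0$ gives the first part of (13). The second follows from $0\le x^Tw=-d^Tw\le\|d\|\,\|F(x)\|-\mu\|d\|^2$. □

**Algorithm 2:** Choose $x^0\ge0$ and $\sigma\in(0,\frac12)$. At $x=x^k$:

1. Solve (11), and put $d=y-x$ and $q=-\sigma\nabla f(x)^Td$.
2. Set $x^{k+1}=x+td$, where $t$ is the Armijo step.

**Theorem 2** *Let $F$ be continuously differentiable and strongly monotone with modulus $\mu$, and let $\|D\|<4\mu$. Then Algorithm 2 is well defined and converges to the solution of* (1) *from every $x^0\ge0$.*

**Proof.** By (8), the affine mapping in (11) is strongly monotone, so (11) has a unique solution by Theorem 1. We have $x+d=y\ge0$, so the iterates remain feasible. By (13), $d$ is bounded on bounded sets and (10) holds with $c=\sigma(1-\theta)\min_i\delta_i$. Apply Lemma 1. □

The last theorem needs neither global monotonicity nor a bound on $D$.

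**Theorem 3** *Let $F$ be continuously differentiable. Suppose that Algorithm 2 generates an infinite sequence converging to a solution $x^*$ of* (1), *and that $J(x^*)$ is positive definite. Then the Armijo step is $1$ for all large $k$, and the convergence is superlinear. If $J$ is Lipschitz continuous near $x^*$, the convergence is quadratic.*

**Proof.** Choose $\mu>0$ and a ball about $x^*$ on which $v^TJ(x)v\ge\mu\|v\|^2$ for all $v$. Integration along segments gives (2) on this ball. Let $x=x^k$ lie in the ball, and put $\varepsilon=\|x-x^*\|$. Order symbols refer to $k\to\infty$. We have

$$w-F(x^*)=J(x)(y-x^*)+\rho,\qquad \rho:=F(x)+J(x)(x^*-x)-F(x^*). \tag{14}$$

Here $\rho=o(\varepsilon)$, and $\rho=O(\varepsilon^2)$ if $J$ is Lipschitz near $x^*$. By (1) and (11), $(y-x^*)^T(w-F(x^*))\le0$. Multiplying (14) by $(y-x^*)^T$ therefore gives

$$\mu\|y-x^*\|\le\|\rho\|. \tag{15}$$

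Both rates follow from (15) once the unit step is shown to be accepted.

By (14) and (15), $y-x^*$ and $w-F(x^*)$ are $o(\varepsilon)$, and hence so is $F(y)-w$. The mapping $r$ is locally Lipschitz and vanishes at $x^*$, so $r(x)$ and $r(y)$ are $O(\varepsilon)$. Using (4) and (5) at $y$, and then $r(y)^Tw\le y^Tw=0$, we obtain

$$f(y)\le r(y)^TF(y)\le r(y)^T(F(y)-w)=o(\varepsilon^2).$$

For large $k$, $F_i(x^*)>0$ implies $F_i(x)>0$ and thus $r_i(x)\ge0$. Therefore $r(x)^TF(x^*)\ge0$. Since also $s^Ty\ge0$, identity (12) gives

$$\nabla f(x)^Td+2f(x)\ge r(x)^T(w-F(x^*))=o(\varepsilon^2).$$

Combining the last two estimates,

$$f(x)-f(y)+\sigma\nabla f(x)^Td\ge(1-2\sigma)f(x)-o(\varepsilon^2).$$

By (7), $f(x)\ge\mu\varepsilon^2/(2C)$. As $\sigma<\frac12$, the right-hand side above is nonnegative for large $k$. This is (9) with $t=1$. □

**Remark 2** A $C^2$ mapping has a locally Lipschitz Jacobian, so Theorem 3 contains Theorem 3 of [10]. Theorem 2 has the same hypotheses as its counterpart there, and Theorem 1 omits the Lipschitz assumption on the Jacobian.

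## 4. Concluding remarks

The global argument keeps the usual outline of descent, bounded level sets and line search, but the splitting $F=s+Dr$ reduces each estimate to a few lines. Proposition 2 replaces the subsequence and index-set argument of [10, Proposition 4]. Since progress is measured by the residual $r$ for both directions, Lemma 1 replaces both proofs imported from [4] and [11]. No continuity property of the solution of (11) is needed, and no existence theorem is quoted.

The largest saving is in Theorem 3. Identity (12), already used for descent, takes the place of active-set identification, the Hessian formulas and the block factorization. Strict complementarity and second derivatives entered the unit-step argument of [10] through those steps, which explains why they can be omitted.
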